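# Information criteria on totally positive dictionaries: an oracle inequality in polynomial time, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the selection of a subset of $d$ regression functions by an information criterion. The functions are assumed to be listed in an order that makes the dictionary totally positive or, more generally, sign-regular. Real exponentials, monomials on $(0,\infty)$, Gaussian kernels of a common width and B-splines are examples. We construct a method that computes $O(d^{1+\varepsilon})$ criteria at each of logarithmically many penalty levels. It competes with all $2^d$ supports, at the price of multiplying their penalty by $O(\ln^2 d)$ times the number of levels. This holds for every design and every nonnegative separable convex loss. For Gaussian regression with known variance, we deduce the oracle inequality of exhaustive search, up to a factor $\ln^2d$ times a logarithm of the sample size and signal-to-noise ratio. No condition bears on eigenvalues, separation or coefficients. We also treat exponential sums with arbitrary rates in a bounded range, and sparse regression on Gaussian regressors with an invertible, totally nonnegative covariance.

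**Keywords and phrases:** Information criteria, Model selection, Oracle inequality, Total positivity, Computational complexity.

## Introduction

We observe noisy values of an unknown function $f^\star$ at $n$ random points of an interval, and we wish to estimate it with a few functions from a dictionary $f_1,\dots,f_d$. Minimizing a penalized likelihood over all supports gives an oracle inequality whatever the correlations between these functions. See Birgé and Massart [7], and Baraud [4] and Birgé [6] for random designs. This minimization involves $2^d$ criteria.

Coq [11], following Nishii [23], asks for methods that are both fast and efficient. His descending method computes at most $d(d+1)/2$ criteria. Its oracle inequality concerns a fixed $d$ and one nested family of supports, and it has an asymptotic remainder. We seek a fast method that competes with every support at every sample size.

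Some structure is needed. For general dictionaries the problem is NP-hard [22], and under a standard complexity assumption it stays intractable when polylogarithmic losses are allowed [15]. The usual remedy is to control the conditioning. The guarantees for the Lasso [5], forward selection [13, 22], forward-backward selection [27] and backward elimination [1] all deteriorate when a few columns of the design become nearly dependent. The recent search of [28] handles correlated designs, but is certified polynomial only along part of its path.

Some structured problems are known to be tractable:

- Das and Kempe [12] treat banded and tree-like covariances.
- Kelner, Koehler, Meka and Rohatgi treat Gaussian designs whose precision matrix has small treewidth [20], or whose covariance has few outlying eigenvalues [21].
- Sums of complex exponentials can be fitted without separation when the abscissas are equispaced [24] or chosen by the algorithm [10].
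- Total positivity has been used to dispense with separation when the coefficients are nonnegative [26].

We show that total positivity alone suffices, up to logarithmic factors. The design is arbitrary, and the coefficients may have any signs and sizes. To our knowledge this is new for the class as a whole, and already for monomials or real exponentials at arbitrary abscissas.

The main tool is a splitting inequality. Inserting $k-1$ new functions between the left and right parts of a support of size $k$ lets the two parts be searched separately. Its proof carries Boehm's knot insertion [8] over from B-splines to sign-regular matrices. The search adapts the recursive greedy scheme of Chekuri and Pál [9], with decreasing thresholds as in [3].

Sections 1 and 2 describe the setting and the method. Theorem 3.1 is the splitting inequality, theorem 3.2 is the main result, and theorem 3.3 gives strong consistency. Section 4 deals with the risks. The proofs are in appendices A to E.

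## 1. Modelization

### 1.1. Regression space

Let $w$ be a probability density on an interval $I$. We write $\|\cdot\|_w$ and $d_w$ for the norm and distance of $L^2(w)$. The dictionary consists of $d\ge2$ functions $f_1,\dots,f_d\in L^2(w)$, and $d$ may exceed $n$. A *support* is a subset $S$ of $\{1,\dots,d\}$, and $F_S$ is the span of the $f_j$, $j\in S$.

### 1.2. Observation space

Given abscissas $x_1\le\dots\le x_n$, let $V=(f_j(x_i))$ be the $n\times d$ design matrix. Let $E_S\subset\mathbb R^n$ be the span of its columns indexed by $S$, and $P_S$ the orthogonal projector on $E_S$. A support is *free* if $\dim E_S=|S|$. The Euclidean norm is $|\cdot|$, and $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$.

### 1.3. Sign-regular dictionaries

A matrix is *sign-regular* if, for each $m$, its $m\times m$ minors are all nonnegative or all nonpositive. It is *strictly* so if, moreover, no minor vanishes. It is *totally nonnegative* if all its minors are nonnegative. Our assumption is:

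$$V\text{ is sign-regular for all }x_1\le\dots\le x_n\text{ in }I.\tag{SR}$$

For $t_1<\dots<t_d$, it holds for each of the following dictionaries [19]:

- $e^{t_jx}$, and $x^{t_j}$ on $(0,\infty)$;
- $\exp(-(x-t_j)^2/s^2)$, for any width $s$;
- $1/(x+t_j)$, with $x,t_j>0$;
- the truncated powers $(x-t_j)_+^m$, and B-splines of any degree on any knots.

The assumption does not cover the trigonometric system, or arbitrary mixtures of the families above.

### 1.4. The model

In the statistical statements, $n\ge2$ and

$$Y_i=f^\star(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$

The $X_i$ are independent with density $w$. The noise $\xi\sim\mathcal N(0,\sigma^2\mathrm{id}_n)$ is independent of them, and $\sigma>0$ is known. Unless stated otherwise, $f^\star$ is any element of $L^2(w)$. Sorting the sample changes none of the criteria below.

## 2. Information criteria and their use

### 2.1. The criterion

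Let $\varphi_1,\dots,\varphi_n:\mathbb R\to[0,\infty)$ be convex and let $\alpha>0$. Set

$$l(S)=\inf_{u\in E_S}\sum_{i=1}^n\varphi_i(u_i),\qquad \mathrm{IC}(S)=l(S)+\alpha|S|.\tag{2.1}$$

Logistic, Poisson and quantile regression are of this form. In model (1.1) we always take $\varphi_i(u)=(Y_i-u)^2$, so that $l(S)$ is the residual sum of squares.

### 2.2. Limits of the usual methods

Exact minimization of IC remains NP-hard under (SR), by the subset-sum argument used for Reed–Solomon codes in [16]. Take $f_j(x)=a_j^x$ for distinct positive integers $a_j$, the abscissas $0,\dots,k$ with $k<d$, and $y=(0,\dots,0,1,s)$. For $|S|=k$, the coefficient vector of $\prod_{j\in S}(t-a_j)$ spans $E_S^\perp$. Hence $l(S)=0$ exactly when $\sum_{j\in S}a_j=s$. No smaller support fits $y$, and nonzero values of $l$ are at least $(1+\max a_j)^{-2k}$. For small $\alpha$, the size of a minimizer therefore tells whether some $k$ of the $a_j$ sum to $s$.

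Tests on single functions can also fail. Take $f_j(x)=e^{\varepsilon jx}$ and $n\ge d\ge3$ distinct abscissas. As $\varepsilon\to0$, $E_S$ tends to the space of polynomials of degree less than $|S|$, evaluated on the design. Let $y$ be a large multiple of $(x_i-\bar x)_i$. Every pair of functions fits $y$ almost exactly. Yet a single function gains almost nothing, and a single deletion from the full model costs almost nothing. The comparative and reversed comparative methods of [11] both return $\emptyset$.

### 2.3. The splitting method

Fix an integer $b\ge2$, and put $H=\lceil\log_2d\rceil$ and $q=\lceil\log_bd\rceil$. A *block of height $h$* is a set

$$\{a2^h+1,\dots,(a+1)2^h\}\cap\{1,\dots,d\},$$

possibly empty. If $h\ge1$, it is the union of a left block $D_L$ and a right block $D_R$ of height $h-1$. Every support built by the method will be free.

#### 2.3.1. Separators

Consider a block $D$ of height $h\geq 1$, a free support $T$ and an integer $r\ge0$. Let $M$ be the shortest initial segment of $D_R$ such that

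$$\dim E_{T\cup M}-\dim E_T=b^r-1.$$

If there is none, let $M=D_R$. Scan $M$ from left to right, adding to $T$ each index that increases the dimension. The result, $\mathrm{Sep}(D,T,r)$, is free and spans $E_{T\cup M}$.

#### 2.3.2. Sweeps

Fix $\lambda>0$. For a block $D$ of height $h$, the call $\mathrm{Search}(D,T,r)$ forms a list of candidates.

- If $h=0$, the candidates are $T$ and $T\cup D$.
- If $h\ge1$, they are $T$ and, for each $r'=0,\dots,r$, the support $T_3$ given by

$$T_1=\mathrm{Sep}(D,T,r'),\quad T_2=\mathrm{Search}(D_L,T_1,r'),\quad T_3=\mathrm{Search}(D_R,T_2,r').\tag{2.2}$$

The call returns a candidate $T'$ minimizing

$$l(T')+\frac{H+1}{h+1}\,\lambda\,|T'|,$$

and prefers $T$ in case of a tie. Every call thus satisfies

$$l(T)-l(T')\ge\lambda(|T'|-|T|).\tag{2.3}$$

A *sweep at level $\lambda$* replaces $T$ by $\mathrm{Search}(\{1,\dots,d\},T,q)$, this block having height $H$.

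#### 2.3.3. The selected support

Let $N$ be the smallest positive integer with $2^N\alpha\ge l(\emptyset)$.

1. Start from $T=\emptyset$.
2. For $i=N-1,\dots,0$, perform $3(H+1)$ sweeps at level $2^i\alpha$. We call this stage $i$.
3. Inspect each element of $T$ once, and delete it if this does not increase IC.

The result is $\widehat S$. In model (1.1), $\widehat f$ is the least squares fit in $F_{\widehat S}$.

### 2.4. Complexity of the method

A call at depth $t$ of a sweep is determined by one of $2^t$ blocks and a nonincreasing sequence of $t$ integers in $\{0,\dots,q\}$. A sweep therefore makes at most $4d\binom{H+q}{q}$ calls. New values of $l$ are needed only for the supports $T_1$ and at height $0$. A sweep thus computes at most $8d\binom{H+q}{q}$ criteria. Its separators require at most $dH\binom{H+q}{q}$ tests of linear dependence.

For $0<x\le1$,

$$\binom{H+q}{q}\le(1+x)^{H+q}x^{-q}\le(1+x)^H(2/x)^q.$$

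Given $\varepsilon>0$, choose $x$ small and then $b$ large. The whole method then uses $O_\varepsilon(Nd^{1+\varepsilon})$ criteria and dependence tests.

| Method | Number of criteria |
|---|---|
| Global | $2^d$ |
| Comparative [11] | $d+1$ |
| Descending comparative [11] | $\le d(d+1)/2$ |
| Splitting, with $b=b(\varepsilon)$ | $O_\varepsilon(Nd^{1+\varepsilon})$ |

For least squares, the number of arithmetic operations is polynomial in $n$, $d$ and $N$. We work in exact arithmetic and make no claim about rounding errors.

## 3. Efficiency and stability of the splitting method

For index sets, $L<M<R$ means that all elements of each set precede all elements of the later sets.

**Theorem 3.1** *Let $V$ be sign-regular and let $l$ be as in (2.1). Let $T$ be any support, let $L<M<R$, and let $S\subset L\cup M\cup R$ satisfy*

$$\dim E_{T\cup M}-\dim E_T\ge|S|-1.\tag{3.1}$$

*Then*

$$l\big(T\cup M\cup(S\cap L)\big)+l\big(T\cup M\cup(S\cap R)\big)\le l(T)+l(T\cup S).\tag{3.2}$$

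In words, the gain from adding $S$ is at most the sum of the gains from its two parts, each taken together with $M$. The weak submodularity of [13] gives an inequality of this kind without $M$, but with a constant controlled by a sparse eigenvalue. Here the constant is $1$.

**Theorem 3.2** *Let $V$ be sign-regular and let IC be as in (2.1). The splitting method satisfies*

$$\mathrm{IC}(\widehat S)\le\min_{S\subset\{1,\dots,d\}}\big\{l(S)+\Gamma\alpha|S|\big\},\qquad\Gamma=9(H+1)(bH+1)(N+1).\tag{3.3}$$

For fixed $b$, we have $\Gamma=O\big(\ln^2d\,\ln(2+l(\emptyset)/\alpha)\big)$. Apart from $d$, the matrix $V$ does not enter this factor.

The method is also consistent for the range of penalties used in [11].

**Theorem 3.3** *Assume (SR) and (1.1). Let $f_1,\dots,f_d$ be fixed and linearly independent in $L^2(w)$, and let $f^\star$ be a linear combination of them with support $S^\star$. If $\alpha=\alpha(n)$ satisfies $\alpha(n)=o(n)$ and $\ln\ln n=o(\alpha(n))$, then almost surely $\widehat S=S^\star$ for all large $n$.*

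These theorems are proved in appendices A, B and C.

## 4. Study of the risks

From now on, $C$ denotes constants that depend only on $b$. We set

$$\mathcal L=\ln\big(n+n\|f^\star\|_w^2/\sigma^2\big).$$

### 4.1. An oracle inequality over all supports

Define

$$\mathcal R=\min_{S\subset\{1,\dots,d\}}\Big\{d_w^2(f^\star,F_S)+(\ln d)^2\mathcal L\,\frac{\alpha|S|}{n}\Big\}+\frac\alpha n.$$

**Theorem 4.1** *Assume (SR) and (1.1), and let $\alpha\ge16\sigma^2\ln(2d)$.*

*(i) We have $\mathbb E\|\widehat f-f^\star\|_n^2\le C\mathcal R$.*

*(ii) If also $\alpha\ge B^2\ln(nd)$ for some $B>0$, then*

$$\mathbb E\int_I\min\big\{(\widehat f-f^\star)^2,B^2\big\}\,w\le C\mathcal R.$$

*In particular, if $|f^\star|\le B/2$, the estimator $\widehat f$ clipped to $[-B/2,B/2]$ has squared $L^2(w)$ risk at most $C\mathcal R$.*

The bounds are uniform over design densities and over dictionaries satisfying (SR). The factor $\mathcal L$ involves only the norm of $f^\star$, and it is $O(\ln n)$ whenever $\|f^\star\|_w/\sigma$ is polynomial in $n$. The coefficients of a good approximation may be arbitrarily large and cancel each other. We do not know whether the factor $(\ln d)^2\mathcal L$ can be removed in polynomial time.

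### 4.2. An infinite dictionary

Let $I=[0,1]$ and $A\ge1$. Let $\mathcal E_k$ be the set of sums $\sum_{j=1}^ka_je^{t_jx}$ with arbitrary real $a_j$ and arbitrary $t_j\in[-A,A]$.

**Theorem 4.2** *In model (1.1), apply the method to the functions $e^{tx}$, $t\in n^{-3}\mathbb Z\cap[-A,A+1]$, so that $d\le4An^3$. Under the same conditions on $\alpha$, both parts of theorem 4.1 hold with $\mathcal R$ replaced by*

$$\min_{1\le k\le n}\Big\{d_w^2(f^\star,\mathcal E_k)+(\ln d)^2\mathcal L\,\frac{\alpha k}{n}\Big\}+\frac{\|f^\star\|_w^2}{n^2}.$$

The rates $t_j$ may be arbitrarily close to each other, and $w$ is any density on $[0,1]$. Theorems 4.1 and 4.2 are proved in appendix D.

### 4.3. Gaussian regressors

For Gaussian regressors, total positivity is needed only at the population level.

**Theorem 4.3** *In model (1.1), replace (SR) by the assumption that $(f_j(X_1))_{j\le d}\sim\mathcal N(0,\Sigma)$, with $\Sigma$ invertible and totally nonnegative. Let $f^\star\in F_{S^\star}$ with $|S^\star|=k\ge1$, and let $\alpha\ge16\sigma^2\ln(2d)$. There is a constant $C$ such that, if $n\ge Ck(\ln d)^5\mathcal L$, then with probability at least $1-1/d$,*

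$$\|\widehat f-f^\star\|_w^2\le C(\ln d)^2\mathcal L\,\frac{\alpha k}{n}.$$

The method uses the order of the variables but does not need to know $\Sigma$. One example is $\Sigma_{ij}=\exp(-(t_i-t_j)^2)$ for any $t_1<\dots<t_d$. Its inverse has no zero entry, so its graph has treewidth $d-1$ and lies outside the range of [20]. The proof is in appendix E.

## Appendix A: Proof of theorem 3.1

**Lemma A.1** *Under the assumptions of theorem 3.1, every $g\in E_{T\cup S}$ can be written $g=g'+g''$ with*

$$g'\in E_{T\cup M\cup(S\cap L)},\qquad g''\in E_{T\cup M\cup(S\cap R)},\qquad g'_ig''_i\ge0\ \text{ for all }i.$$

**Proof:** We make three replacements, in this order.

1. Replace $T$ by a free subset with the same span.
2. Replace $S$ by a subset disjoint from $T$ such that $T\cup S$ is free and $E_{T\cup S}$ is unchanged.
3. Replace $M$ by a subset that contains $S\cap M$ and is disjoint from $T$, such that $T\cup M$ is free and $E_{T\cup M}$ is unchanged.

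It suffices to prove the lemma for the new sets. With $k=|S|$, condition (3.1) gives $|M|\ge k-1$. If $S$ misses $L$ or $R$, one of $g',g''$ can be taken to be zero. So we assume that $S$ meets both, and $k\ge2$. Put $m=|T|+k$.

⋆ **First part: $V$ is strictly sign-regular and $n\ge d$.**

Say that $u$ *conforms* to $g$ if, for every $i$, either $u_i=0$ or $u_ig_i>0$. We construct $g'$ and $g''$ conforming to $g$.

The vectors of $E_{T\cup S}$ that conform to $g$ form a pointed polyhedral cone in a space of dimension $m$. Hence $g$ is a sum of generators of extreme rays, and each of these has at least $m-1$ zero coordinates. This is the decomposition into elementary vectors of [25]. We may therefore assume that $g$ vanishes on a set $Z$ of $m-1$ rows.

Let $U$ be a set of $k$ indices disjoint from $T$. Define $B_U(i)$ as the determinant with columns $T\cup U$ in increasing order, and with rows $Z$ in increasing order followed by row $i$. Expanding along the last row shows that $B_U\in E_{T\cup U}$. The vector $B_U$ vanishes on $Z$. For $i\notin Z$, strict sign-regularity shows that $B_U(i)$ is nonzero, with a sign that **does not depend on $U$**.

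The vectors of $E_{T\cup S}$ vanishing on $Z$ form a line, so $g$ is a multiple of $B_S$. It remains to write $B_S$ as a nonnegative combination of vectors $B_U$, each with $U\subset M\cup(S\cap L)$ or $U\subset M\cup(S\cap R)$.

Let $u=\min U$ and $v=\max U$, and take $t\notin T\cup U$ with $u<t<v$. Put $G=(T\cup U)\setminus\{u,v\}$. For $s\in\{u,t,v\}$, let $c_s$ be the minor with rows $Z$ and columns $G\cup\{s\}$. Then

$$c_t\,B_U=c_v\,B_{(U\cup\{t\})\setminus\{v\}}+c_u\,B_{(U\cup\{t\})\setminus\{u\}}.\tag{A.1}$$

To see this, restrict the columns to the rows $(Z,i)$ and let $e$ be the last unit vector of $\mathbb R^m$. The three-term Plücker relation between determinants reads

$$[G,u,v]\,[G,t,e]=[G,u,t]\,[G,v,e]+[G,t,v]\,[G,u,e].$$

Each of $u,t,v$ occurs exactly once in each product. Sorting them among the columns $G$ thus multiplies all three products by the same sign, which gives (A.1).

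The minors $c_u,c_t,c_v$ have the same strict sign. So (A.1) expresses $B_U$ as a positive combination of the two vectors on its right.

Now let $U\subset S\cup M$ have size $k$ and meet both $L$ and $R$. It contains at most $k-2$ elements of $M$, so there is $t\in M\setminus U$. Since $\min U\in L$ and $\max U\in R$, relation (A.1) applies. It replaces $U$ by two sets, each having one more element in $M$. Starting from $U=S$, this process terminates with sets that miss $L$ or miss $R$, as required.

⋆⋆ **Second part: the general case.**

Append zero rows so that $n\ge d$. Every sign-regular matrix is a limit of strictly sign-regular matrices [2, theorem 2.7]. Let $V_\nu\to V$ be such a sequence, and write $g=V\beta$ with $\beta$ supported on $T\cup S$.

Each $V_\nu$ is injective. Applied to $V_\nu\beta$, the first part thus gives $\beta=\beta'_\nu+\beta''_\nu$ with the required supports, and with $V_\nu\beta'_\nu$ and $V_\nu\beta''_\nu$ conforming to $V_\nu\beta$. In particular $|V_\nu\beta'_\nu|\le|V_\nu\beta|$, which is bounded.

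On $S\cap L$ we have $\beta'_\nu=\beta$. The other nonzero coordinates of $\beta'_\nu$ lie in $T\cup M$, which is free for the limit matrix $V$. They are therefore bounded too. Passing to a convergent subsequence proves the lemma. □

Take $u\in E_T$ and $v\in E_{T\cup S}$, and apply the lemma to $g=v-u$. Since $g_i'g_i''\ge0$, convexity gives

$$\varphi_i(u_i+g_i')+\varphi_i(u_i+g_i'')\le\varphi_i(u_i)+\varphi_i(v_i).$$

Sum over $i$. The resulting left side is at least the left side of (3.2). Taking infima over $u$ and $v$ proves the theorem. □

## Appendix B: Proof of theorem 3.2

### B.1. One sweep

Fix a support $S^\circ$. Within a sweep, we call certain calls *relevant* and give each of them a *target*.

The top call is relevant, with target $S^\circ$. Suppose that $\mathrm{Search}(D,T,r)$ is relevant, has height $h\ge1$, and has a nonempty target $S\subset D$ with $|S|\le b^r$. Let $r'\le r$ be the least nonnegative integer with $b^{r'}\ge|S|$. Let $M,T_1,T_2,T_3$ be the sets built with this $r'$. The two corresponding calls in (2.2) are declared relevant, with targets

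$$S_L=S\cap D_L,\qquad S_R=S\cap(D_R\setminus M).$$

Both targets have size at most $b^{r'}$. Also $|T_1|-|T|\le b|S|$.

Consider, for $\theta\ge1$, the inequality

$$l(T)-l(T\cup S)\le\theta\,\big[2l(T)-l(T_1\cup S_L)-l(T_1\cup S_R)\big].\tag{B.1}$$

If $M=D_R$, it holds with $\theta=1$ because $E_{T\cup S}\subset E_{T_1\cup S_L}$. Otherwise (3.1) holds, and for sign-regular $V$ theorem 3.1 gives (B.1) with $\theta=1$. We allow $\theta>1$ for use in appendix E.

**Lemma B.1** *Suppose that (B.1) holds, with a common $\theta\in[1,1+1/H]$, at all the relevant calls of a sweep that have positive height and a nonempty target. Put $K=3(H+1)(bH+1)$. If the sweep has level $\lambda$ and takes $T$ to $T'$, then*

$$l(T)-l(T')\ge\frac{l(T)-l(S^\circ)-K\lambda|S^\circ|}{3(H+1)}.\tag{B.2}$$

**Proof:** Put $p=(H+1)\lambda$. We show by induction on $h$ that a relevant call with input $T$, target $S$ and output $T'$ satisfies

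$$(h+1)\big[l(T)-l(T')\big]-p(|T'|-|T|)\ge\theta^{-h}\big[l(T)-l(T\cup S)\big]-(bh+1)p|S|.\tag{B.3}$$

The output maximizes the left side among the candidates, so it is enough to find one candidate satisfying (B.3). If $S=\emptyset$, take $T$. If $h=0$ and $S\neq\emptyset$, take $T\cup D$.

In the remaining case take $T_3$. Add the inequalities (B.3) for the two relevant subcalls, and use $l(T_2\cup S_R)\le l(T_1\cup S_R)$. This gives

$$\begin{aligned}h\big[l(T_1)-l(T_3)\big]-p(|T_3|-|T_1|)\ \ge\ &\theta^{1-h}\big[l(T_1)+l(T_2)-l(T_1\cup S_L)-l(T_1\cup S_R)\big]\\&-\big(b(h-1)+1\big)p|S|.\end{aligned}$$

Since $l(T)\ge l(T_1)\ge l(T_2)\ge l(T_3)$ and $h\ge1$,

$$\begin{aligned}(h+1)\big[l(T)-l(T_3)\big]-h\big[l(T_1)-l(T_3)\big]&=h\big[l(T)-l(T_1)\big]+l(T)-l(T_3)\\&\ge\theta^{1-h}\big[2l(T)-l(T_1)-l(T_2)\big].\end{aligned}$$

Add these two inequalities. Then (B.1) and $|T_1|-|T|\le b|S|$ give (B.3).

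Finally, apply (B.3) to the top call. Since $\theta^{-H}\ge1/3$ and $l(T\cup S^\circ)\le l(S^\circ)$, we obtain (B.2). □

### B.2. The successive stages

Write $k=|S^\circ|$ and $\Delta(T)=l(T)-l(S^\circ)$. Let $\Delta_i$ be the value of $\Delta$ at the end of stage $i$, and let $\Delta_N=\Delta(\emptyset)$. We claim that

$$\Delta_i\le3K2^i\alpha k,\qquad i=N,\dots,0.\tag{B.4}$$

If $k=0$, then $\Delta_N=0$. Otherwise $\Delta_N\le l(\emptyset)\le2^N\alpha$. So (B.4) holds for $i=N$.

Let $\lambda=2^i\alpha$ and suppose that $\Delta_{i+1}\le6K\lambda k$. By (B.2) and the monotonicity of $l$, each sweep multiplies $(\Delta-K\lambda k)_+$ by at most $1-1/(3(H+1))$. After $3(H+1)$ sweeps,

$$\Delta_i\le(1+5/e)K\lambda k\le3K\lambda k.$$

This proves (B.4).

Now let $T$ be the current support before or after any sweep of stage $i$. By (2.3) and summation by parts,

$$\begin{aligned}\alpha|T|&\le2^{-i}\big(\Delta_{i+1}-\Delta(T)\big)+\sum_{j=i+1}^{N-1}2^{-j}(\Delta_{j+1}-\Delta_j)\\&=-2^{-i}\Delta(T)+\sum_{j=i+1}^{N-1}2^{-j}\Delta_j+2^{1-N}\Delta_N.\end{aligned}$$

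Since $\Gamma=3K(N+1)$, (B.4) yields

$$\Delta(T)\le6K2^i\alpha k,\qquad\alpha|T|+2^{-i}\Delta(T)\le\Gamma\alpha k.\tag{B.5}$$

These bounds use (B.2) only for sweeps already completed.

At the end of stage $0$, the second bound reads $\mathrm{IC}(T)\le l(S^\circ)+\Gamma\alpha|S^\circ|$. The final deletions do not increase IC, and $S^\circ$ was arbitrary. □

## Appendix C: Proof of theorem 3.3

We use two classical facts, as in [11, appendix C]. First, the law of large numbers gives

$$l(S)/n\to\sigma^2+d_w^2(f^\star,F_S)\quad\text{a.s.},$$

and this distance is positive unless $S\supset S^\star$. Second, $V^TV/n$ has an invertible limit, and the law of the iterated logarithm applies to $V^T\xi$. Hence

$$l(S^\star)-l(\{1,\dots,d\})\le\xi^TV(V^TV)^{-1}V^T\xi=O(\ln\ln n)\quad\text{a.s.}\tag{C.1}$$

Almost surely, $\Gamma\alpha=O(\alpha\ln(2+n/\alpha))=o(n)$. By appendix B, every support retained during the deletion step has criterion at most $l(S^\star)+o(n)$. For large $n$, each of them thus contains $S^\star$.

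By (C.1), deleting an index outside $S^\star$ from such a support increases $l$ by less than $\alpha$ for large $n$. Every such index is therefore deleted when it is inspected. □

## Appendix D: Proofs of theorems 4.1 and 4.2

### D.1. Proof of theorem 4.1 (i)

This is the usual penalization argument, as in [7], applied to (3.3). Let $\mu=(f^\star(X_i))_i$ and $\widehat\mu=P_{\widehat S}Y$. Fix a support $S$. Since $l(S)\le|Y-P_S\mu|^2$, (3.3) gives

$$|\widehat\mu-\mu|^2+\alpha|\widehat S|\le|P_S\mu-\mu|^2+\Gamma\alpha|S|+2\langle\xi,\widehat\mu-\mu\rangle-2\langle\xi,P_S\mu-\mu\rangle.$$

The last term has mean zero. Let $Q_U$ be the projector on $E_U+\mathbb R\mu$, and put

$$\zeta=\max_U\big\{2|Q_U\xi|^2-\alpha|U|/2\big\}.$$

Then

$$2\langle\xi,\widehat\mu-\mu\rangle\le\tfrac12|\widehat\mu-\mu|^2+\tfrac12\alpha|\widehat S|+\zeta.$$

Condition on the design and use $\mathbb Ee^{\chi^2_m/4}=2^{m/2}$. We find

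$$\mathbb Ee^{\zeta/(8\sigma^2)}\le\sum_U2^{(|U|+1)/2}(2d)^{-|U|}\le\sqrt2\,e^{1/\sqrt2},$$

so $\mathbb E\zeta\le9\sigma^2$.

Also $N+1\le\log_2(4+4|Y|^2/\alpha)$, so Jensen's inequality gives $\mathbb E\Gamma\le C(\ln d)^2\mathcal L$. Therefore

$$\mathbb E\big[|\widehat\mu-\mu|^2+\alpha|\widehat S|\big]\le2\,\mathbb E|P_S\mu-\mu|^2+C(\ln d)^2\mathcal L\alpha|S|+18\sigma^2.\tag{D.1}$$

Assertion (i) follows from $\mathbb E|P_S\mu-\mu|^2\le n\,d_w^2(f^\star,F_S)$.

### D.2. Proof of theorem 4.1 (ii)

We use [17, theorem 11.2]. Let $\mathcal G$ be a class of functions bounded by $B$, and let $\mathcal M(\delta)$ bound its covering number at radius $\delta$ in every empirical $L^2$ norm. Then

$$\mathbb P\big(\exists g\in\mathcal G:\|g\|_w>2\|g\|_n+\varepsilon\big)\le3\,\mathcal M\big(\sqrt2\,\varepsilon/24\big)\,e^{-n\varepsilon^2/(288B^2)}.$$

Let $\mathcal G_U$ consist of the functions $f-f^\star$, $f\in F_U$, clipped to $[-B,B]$. Its subgraphs have VC dimension at most $|U|+2$. Hence $\mathcal M(\delta B)\le(C/\delta)^{C(|U|+1)}$ for $0<\delta\leq1$ [17, theorems 9.4 and 9.5].

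For $t\ge0$ and a large absolute constant $C_1$, apply the inequality to $\mathcal G_U$ with

$$\varepsilon_U^2=B^2\big(C_1(|U|+1)\ln(nd)+t\big)/n.$$

The sum over $U$ of the exceptional probabilities is at most $e^{-t/288}$. Outside these events, $\|g\|_w^2\le8\|g\|_n^2+2\varepsilon_U^2$ for all $U$ and all $g\in\mathcal G_U$. Taking $U=\widehat S$ and integrating over $t$, we get

$$\mathbb E\int_I\min\{(\widehat f-f^\star)^2,B^2\}\,w\le\frac8n\,\mathbb E|\widehat\mu-\mu|^2+\frac{CB^2\ln(nd)}{n}\big(\mathbb E|\widehat S|+1\big).\tag{D.2}$$

Since $B^2\ln(nd)\le\alpha$, (D.1) proves the bound. If $|f^\star|\le B/2$, the error of the clipped estimator is at most $\min\{|\widehat f-f^\star|,B\}$ at every point. □

### D.3. Proof of theorem 4.2

The coefficients are unbounded, so the error made by rounding the rates must be bounded relative to the function itself.

Fix $k\le n$ and $t_1<\dots<t_k$ in $[-A,A]$. Set

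$$t'_j=n^{-3}\big(\lceil n^3t_j\rceil+j-1\big).$$

These are distinct grid points, and $0\le t_j'-t_j\le k/n^3$. Let $S$ be the support they define.

Almost surely the abscissas are distinct, so the matrix $(e^{t_jx_i})$ has positive minors. Let $g$ be the projection of $\mu$ on its column space. As in appendix A, write $g=\sum_Zc_ZB_Z^t$, where every term conforms to $g$. Here $Z$ ranges over sets of $k-1$ rows, and $B^t_Z(i)$ is the determinant on the rows $(Z,i)$ divided by $\prod_{j<j'}(t_{j'}-t_j)$.

The Harish-Chandra–Itzykson–Zuber formula [18] states that

$$\frac{\det(e^{z_at_j})_{a,j\le k}}{\prod_{a<a'}(z_{a'}-z_a)\prod_{j<j'}(t_{j'}-t_j)}=\gamma_k\int\exp\Big(\sum_{a,j}|\Omega_{aj}|^2z_at_j\Big)\,d\Omega,$$

where $\gamma_k>0$ and $d\Omega$ is Haar measure on the $k\times k$ unitary matrices.

For $z_a\in[0,1]$, replacing $t$ by $t'$ increases the exponent by an amount between $0$ and $k^2/n^3\le1/n$. Hence $B_Z^{t'}(i)/B_Z^t(i)\in[1,1+2/n]$ for $i\notin Z$. Both vectors vanish on $Z$.

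Put $g'=\sum_Zc_ZB_Z^{t'}\in E_S$. Since the terms of $g$ conform to $g$, we have $|g'_i-g_i|\le(2/n)|g_i|$ for all $i$. Thus $|P_S\mu-\mu|^2\le2|g-\mu|^2+8|\mu|^2/n^2$, and

$$\frac1n\,\mathbb E|P_S\mu-\mu|^2\le2\,d_w^2\big(f^\star,\mathrm{span}(e^{t_jx})_{j\le k}\big)+\frac{8\|f^\star\|_w^2}{n^2}.$$

Insert this in (D.1) and (D.2), and take the infimum over $k$ and the rates. □

## Appendix E: Proof of theorem 4.3

An invertible totally nonnegative matrix has an LU factorization with totally nonnegative factors [2, theorem 3.5]. This factorization is unique up to diagonal scaling. Hence $\Sigma=W^TW$, where the Cholesky factor $W$ is invertible and totally nonnegative.

### E.1. A favourable event

Choose $\Gamma_0=C(\ln d)^2\mathcal L$ so that $|Y|^2\le2n(\|f^\star\|_w^2+\sigma^2)$ implies $\Gamma\le\Gamma_0$. Put $m_0=\lceil8\Gamma_0k\rceil$ and $\eta=1/(2H+1)$. Consider three properties.

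(a) $\Gamma\le\Gamma_0$.

(b) $|P_U\xi|^2\le\alpha|U|/2$ for every support $U$.

(c) $(1-\eta)|W\beta|^2\le|V\beta|^2/n\le(1+\eta)|W\beta|^2$ for every $\beta$ with at most $m_0$ nonzero coordinates.

The $Y_i$ are independent centered Gaussian variables, so (a) fails with probability at most $e^{-cn}$ for an absolute constant $c>0$. By the moment bound of part D.1, (b) fails with probability at most

$$\sum_{U\ne\emptyset}\big(\sqrt2/(4d^2)\big)^{|U|}\le\frac1{2d}.$$

The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [14]. By a union bound over supports, (c) fails with probability at most $1/(4d)$ once $n\ge C\eta^{-2}m_0\ln d$.

Under the condition on $n$, all three properties thus hold with probability at least $1-1/d$. We work on this event and use appendix B with $S^\circ=S^\star$. By (b), every support $T$ satisfies

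$$\Delta(T)\ge l(T\cup S^\star)-l(S^\star)\ge-|P_{T\cup S^\star}\xi|^2\ge-\alpha(|T|+k)/2.\tag{E.1}$$

### E.2. The relevant supports stay small

We prove by induction that every sweep satisfies (B.2). Consider a sweep at level $\lambda\ge\alpha$, started from $T_0$, and suppose that all earlier sweeps satisfy (B.2). Then (B.5) and (E.1) give

$$\Delta(T_0)\le6K\lambda k,\qquad|T_0|\le(2\Gamma+1)k.\tag{E.2}$$

Let $T$ be the input of a relevant call in this sweep. It is obtained from $T_0$ through at most $H$ separators, each adding at most $bk$ indices, and through completed calls, each satisfying (2.3). Therefore

$$\lambda\big(|T|-|T_0|-bHk\big)\le\Delta(T_0)-\Delta(T)\le6K\lambda k+\lambda(|T|+k)/2.$$

Since $\Gamma\ge6K$ and $\Gamma\ge2bH+3$, this yields $|T|\le7\Gamma k$.

By (c), every support of size at most $m_0$ is free. So if the call has positive height and a nonempty target $S$, its segment $M$ has at most $bk$ elements outside $T$. Hence $|T\cup M\cup S|\le m_0$.

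### E.3. Conclusion

We check (B.1) at this call. We may assume $M\ne D_R$, so that $|M\setminus T|\ge|S|-1$.

Let $z=Y-P_TY$, and write $P_{T\cup S}z=V\beta$ with $\beta$ supported on $T\cup S$. Lemma A.1, applied to $W$, gives $\beta=\beta'+\beta''$, with supports in $T_1\cup S_L$ and $T_1\cup S_R$ respectively, and with

$$|W\beta'|^2+|W\beta''|^2\le|W\beta|^2.$$

By (c), $|V\beta'|^2+|V\beta''|^2\le\theta|V\beta|^2$, where $\theta=(1+\eta)/(1-\eta)=1+1/H$. Consequently

$$\begin{aligned}l(T)-l(T\cup S)&=2\langle z,V\beta\rangle-|V\beta|^2\\&\le\theta\big(2|z|^2-|z-V\beta'/\theta|^2-|z-V\beta''/\theta|^2\big)\\&\le\theta\big[2l(T)-l(T_1\cup S_L)-l(T_1\cup S_R)\big].\end{aligned}$$

This is (B.1), and lemma B.1 completes the induction.

Part B.2 now gives $\mathrm{IC}(\widehat S)\le|\xi|^2+\Gamma\alpha k$. As in (E.2), we also have $|\widehat S|\le(2\Gamma+1)k$. With the notation of part D.1, property (b) gives

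$$|\widehat\mu-\mu|^2+\alpha|\widehat S|\le2\langle\xi,\widehat\mu-\mu\rangle+\Gamma\alpha k\le\tfrac12|\widehat\mu-\mu|^2+\alpha(|\widehat S|+k)+\Gamma\alpha k.$$

Hence $|\widehat\mu-\mu|^2\le2(\Gamma+1)\alpha k$. Since $|\widehat S\cup S^\star|\le m_0$, properties (a) and (c) turn this into the stated bound on $\|\widehat f-f^\star\|_w^2$. □
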